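\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,appendix}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rad}{rad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\otimes p}}
\newcommand{\tran}{\mathsf{T}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiterX\ip[2]{\langle}{\rangle}{#1,#2}

\title{On the Concentration of Simple Tensors of Growing Order via Self-Normalization}
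\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a concentration inequality for subgaussian simple tensors whose leading coefficient depends optimally on the order $p$ and on the subgaussian constant. For $N\ge 3^p$ Gaussian samples, we find the expected error over every index set up to absolute constants. The upper bounds come from chaining a self-normalized process.
\end{abstract}

\section{Introduction}

Draw independent copies $X_1,\dots,X_N$ of a random vector $X\in\R^d$ and fix an integer $p\ge2$. How close is the average of the simple tensors $X_i\tp$ to the moment tensor $\E X\tp$? Write $X=\Sigma^{1/2}Z$, where $Z$ is isotropic, that is, $\E ZZ^\tran=I_d$. For a bounded set $T\subset\R^d$ and independent copies $Z_i$ of $Z$, put
\[
\EE(T)\coloneqq\E\sup_{v\in T}\abs[\bigg]{\sum_{i=1}^N\ip{Z_i}{v}^p-N\,\E\ip{Z}{v}^p}.
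\]
The expected error in the injective norm is $\EE(T)/N$ for the ellipsoid $T=\Sigma^{1/2}S^{d-1}$. We assume that $Z$ is $K$-subgaussian: $\norm{\ip Zv}_{\psi_2}\le K\norm v_2$ for all $v$, where $\norm{\xi}_{\psi_2}\coloneqq\inf\{t>0:\E e^{\xi^2/t^2}\le2\}$. We write
\[
\rad(T)\coloneqq\sup_{v\in T}\norm v_2,\qquad
\gamma(T)\coloneqq\E\sup_{v\in T}\abs{\ip gv},
\]
where $g$ is a standard Gaussian vector.

For $p=2$, Koltchinskii and Lounici \cite{KL} showed that the error on an ellipsoid is governed by the effective rank $r(\Sigma)=\tr(\Sigma)/\norm\Sigma$. General sets are covered by the matrix deviation inequality of Liaw, Mehrabian, Plan and Vershynin \cite{LMPV}, whose optimal dependence on $K$ was found by Jeong, Li, Plan and Y{\i}lmaz \cite{JLPY}. For all $p\ge2$, Al-Ghattas, Chen and Sanz-Alonso \cite{ACS} proved that
\begin{equation}\label{eq:old}
\EE(T)\lesssim_{K,p}\sqrt N\,\gamma(T)\rad(T)^{p-1}+\gamma(T)^p,
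\end{equation}
and Abdalla and Vershynin \cite{AV} gave a shorter proof. Later work treats asymmetric tensors \cite{CS1}, exponents below two \cite{Shang}, the Frobenius norm \cite{CS2} and robust estimators \cite{ORT}.

The bound \eqref{eq:old} is sharp when $p$ is fixed, $Z$ is Gaussian and $T$ is an ellipsoid \cite{ACS}. All three restrictions matter. The hidden factor is an unspecified function of $p$. Its growth in $K$, which is $K^p$ in \cite{ACS}, is not optimal. And on general sets, \eqref{eq:old} can be off by a power of the dimension. This paper addresses the three points together.

From now on, $\lesssim$ and $\asymp$ without subscripts hide \emph{absolute} constants, and $c,C,c_1,C_1,\dots$ are positive absolute constants. We measure $T$ by the Gaussian complexity of $T\tp\coloneqq\{v\tp:v\in T\}\subset\R^{d^p}$ and, as Gu\'edon and Rudelson \cite{GR} do, by the size of the largest summand:
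\[
M(T)\coloneqq\Big(\E\max_{i\le N}\sup_{v\in T}\abs{\ip{Z_i}v}^p\Big)^{1/p}.
\]
The coefficients in our bound are expressed through
\[
m\coloneqq\sup_{v\in S^{d-1}}\norm{\ip Zv}_{L^{2p-2}},\qquad
L\coloneqq K\sqrt{p\ln\big(e+K\sqrt p/m\big)}.
\]
Note that $1\le m\lesssim K\sqrt p$.

\begin{theorem}\label{thm:main}
Let $Z$ be isotropic and $K$-subgaussian. For all integers $p\ge2$, $N\ge1$ and every bounded set $T\subset\R^d$,
\[
\EE(T)\lesssim L\,m^{p-1}\sqrt N\,\gamma(T\tp)+pL^2\,\gamma(T)^2M(T)^{p-2}.
\]
\end{theorem}

Theorem \ref{thm:main} implies \eqref{eq:old}, and its leading coefficient $Lm^{p-1}$ is attained up to an absolute constant, for every $p$ and arbitrarily large $K$. For fixed $p$, this coefficient grows at most like $(K\sqrt{\ln K})^{p-1}$. These facts are checked in Section \ref{s:remarks}. In the Gaussian case we remove the factor $pL^2$ and prove a matching lower bound for every set.

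\begin{theorem}\label{thm:gauss}
Let $Z\sim N(0,I_d)$ and $\delta\in(0,1]$. For all integers $p\ge2$, $N\ge e^{(1+\delta)p}$ and every bounded set $T\subset\R^d$,
\[
\EE(T)\asymp_\delta\sqrt{N\,(2p-1)!!}\;\gamma(T\tp)+M(T)^p.
\]
In particular, the constants are absolute if $N\ge3^p$.
\end{theorem}

The base $e$ is optimal: the formula fails for $N\le e^{(1-\delta)p}$ and large $p$, even if $T$ is one point.

On ellipsoids, Theorem \ref{thm:gauss} shows that the effective rank has to be modified when $p$ grows. If $\Sigma\neq0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, define
\[
r_p(\Sigma)\coloneqq1-\sum_{j\ge2}\ln\Big(1-\frac{p-1}{p}\cdot\frac{\lambda_j}{\lambda_1}\Big).
\]

\begin{corollary}\label{cor:ellipsoid}
Let $X\sim N(0,\Sigma)$. For all integers $p\ge2$ and $N\ge3^p$,
\[
\E\norm[\bigg]{\frac1N\sum_{i=1}^NX_i\tp-\E X\tp}
\asymp\norm\Sigma^{p/2}\sqrt{\frac{(2p-1)!!\;r_p(\Sigma)}N}+\frac1N\,\E\max_{i\le N}\norm{X_i}_2^p.
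\]
\end{corollary}

This is Theorem \ref{thm:gauss} for $T=\Sigma^{1/2}S^{d-1}$, combined with the estimate
\begin{equation}\label{eq:ellipsoid}
\gamma(T\tp)\asymp\norm\Sigma^{p/2}\sqrt{r_p(\Sigma)}
\end{equation}
from Appendix \ref{a:ellipsoid}. If $\lambda_2\le\lambda_1/2$, then $r_p(\Sigma)\asymp r(\Sigma)$. In contrast, $r_p(I_d)=1+(d-1)\ln p$. The resulting factor $\sqrt{\ln p}$ is known from the ground state of the spherical $p$-spin model \cite{ABC}.

\section{Self-Normalization Approach}

The increments of our process are not subgaussian, and the proofs in \cite{ACS,AV} deal with this by separating the large coordinates at each link of a chain. Instead, we truncate the summands and divide the whole process by one random variable. The quotient has subgaussian increments, so, as in \cite{LMPV}, all the chaining can be left to the following consequence of the majorizing measure theorem (see \cite[Theorem 4.1]{LMPV} and \cite[Chapter 8]{V}).

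\begin{theorem}[Talagrand's comparison inequality]\label{thm:talagrand}
Let $A\subset\R^n$ be finite, and let $(Y_t)_{t\in A\cup\{0\}}$ satisfy $Y_0=0$ and $\norm{Y_s-Y_t}_{\psi_2}\le\norm{s-t}_2$. For every $z\ge0$, with probability at least $1-2e^{-z^2}$,
\[
\sup_{t\in A}\abs{Y_t}\lesssim\gamma(A)+z\rad(A).
\]
\end{theorem}

We also use symmetrization, the contraction principle, Gaussian concentration, and the Sudakov and Sudakov--Fernique inequalities, all of which are in \cite{V}. By monotone convergence, it suffices to prove Theorems \ref{thm:main} and \ref{thm:gauss} for finite $T$. By homogeneity, we assume in this section and the next that $\rad(T)=1$ and $0\notin T$. In particular, $\gamma(T)\gtrsim1$ and $\gamma(T\tp)\gtrsim1$. We abbreviate
\[
M\coloneqq M(T),\qquad\mu\coloneqq m^{p-1},\qquad\ell\coloneqq\ln\big(e+K\sqrt p/m\big),
\]
so that $L^2=K^2p\ell$ and $K\sqrt p\le\min(L,me^\ell)$.

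For unit vectors, $\norm{u\tp-v\tp}_2^2=2-2\ip uv^p$ and $\abs{\ip uv}=1-\frac12\min_\pm\norm{u\pm v}_2^2$. Hence
\begin{equation}\label{eq:metric}
\tfrac12\min\Big(1,\sqrt p\,\min_\pm\norm{u\pm v}_2\Big)\le\norm{u\tp-v\tp}_2\le\sqrt p\,\norm{u-v}_2.
\end{equation}
Suppose that $S\subset S^{d-1}$ is covered, up to signs, by $Q_1,\dots,Q_n\subset S^{d-1}$, and let $z_1,\dots,z_n\in\R^d$ be arbitrary. By \eqref{eq:metric} and the Sudakov--Fernique inequality, $\gamma(Q_j\tp)\lesssim1+\sqrt p\,\gamma(Q_j-z_j)$. Gaussian concentration and a union bound then give
\begin{equation}\label{eq:cover}
\gamma(S\tp)\lesssim\sqrt{\ln(n+1)}+\sqrt p\,\max_{j\le n}\gamma(Q_j-z_j).
\end{equation}
In particular, $\gamma(S\tp)\lesssim\sqrt p\,\gamma(S)$.

Two lemmas control the increments. The first rests on the method of mixtures of de la Pe\~na, Klass and Lai \cite{dKL}.

\begin{lemma}[Self-normalization]\label{lem:self}
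Let $(W_i,a_i,\zeta_i)_{i\le N}$ be i.i.d.\ copies of $(W,a,\zeta)$, where $a,\zeta\ge0$, $\abs W\le a\zeta$ and $\E a^2e^{\zeta^2}\le s^2$ for some $s>0$. Let $B>0$ be an integrable random variable with $B^2\ge2\sum_ia_i^2+2Ns^2$. Then
\[
\norm[\bigg]{\frac{\sum_{i=1}^N(W_i-\E W)}{B+\E B}}_{\psi_2}\le2.
\]
\end{lemma}

The second lemma is the source of the sharp dependence on $p$. It says that weighting the law of $Z$ by a high power of one marginal has little effect on the orthogonal marginals, although they need not be independent of it.

\begin{lemma}[Weighted increments]\label{lem:weighted}
Let $u,v\in S^{d-1}\cup\{0\}$ be distinct. Put $x=\ip Zu$, $y=\ip Zv$, $r=\max(\abs x,\abs y)$ and
\[
\Delta=\min\big(1,\sqrt p\,\norm{u-v}_2\big),\qquad
\zeta=\frac{\min(p\abs{x-y},2r)}{24L\Delta}.
\]
Then $\E\,r^{2p-2}e^{\zeta^2}\le10\mu^2$.
\end{lemma}

The lemmas are proved in Appendices \ref{a:self} and \ref{a:weighted}. Both of our upper bounds will follow from the next statement.

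\begin{proposition}\label{prop:trunc}
For every $\rho>0$,
\[
\EE(T)\lesssim L\mu\sqrt N\,\gamma(T\tp)+pL^2\gamma(T)^2\rho^{p-2}+\RR(\rho),
\]
where
$\RR(\rho)\coloneqq\E\sup_{v\in T}\sum_{i=1}^N\abs{\ip{Z_i}v}^p\one_{\{\abs{\ip{Z_i}v}>\rho\}}$.
\end{proposition}

\begin{proof}
{\em Step 1: Subgaussian increments.}
Fix a nonempty finite set $S\subset S^{d-1}$ and a level $b>0$, and put $\Gamma\coloneqq\gamma(S\tp)\gtrsim1$. Let $[x]_b$ be the point of $[-b,b]$ nearest to $x$. Define $\varphi_b(x)\coloneqq[x]_b^p$, $\psi(x)\coloneqq\abs{[x]_b}^{p-1}$ and
\[
V\coloneqq\sup_{v\in S}\Big(\sum_{i=1}^N\psi(\ip{Z_i}v)^2\Big)^{1/2},\qquad
\bar V\coloneqq V+\E V+\mu\sqrt N.
\]
Let $F$ be either $\varphi_b$ or $\psi^2/(2b^{p-2})$. Then $F$ is even or odd, $F(0)=0$, and
\begin{equation}\label{eq:F}
\abs{F(x)-F(y)}\le\max\big(\psi(x),\psi(y)\big)\cdot\min\big(p\abs{x-y},\,2\max(\abs x,\abs y)\big).
\end{equation}
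For $\varphi_b$, this follows from the mean value theorem and the triangle inequality. For the other function, factor $\psi(x)^2-\psi(y)^2$ and use
$\abs{\psi(x)-\psi(y)}\le b^{p-2}\min(p\abs{x-y},\max(\abs x,\abs y))$.

Put $D_v\coloneqq\sum_iF(\ip{Z_i}v)-N\,\E F(\ip Zv)$, and take distinct $u,v\in S\cup(-S)\cup\{0\}$. In the notation of Lemma \ref{lem:weighted}, set
\[
W=\frac{F(x)-F(y)}{24L\Delta},\qquad a=\max\big(\psi(x),\psi(y)\big)\le r^{p-1}.
\]
Then $\abs W\le a\zeta$ by \eqref{eq:F}, $\E a^2e^{\zeta^2}\le10\mu^2$ by Lemma \ref{lem:weighted}, and $\sum_ia_i^2\le2V^2$. So Lemma \ref{lem:self} applies with $B=2V+5\mu\sqrt N$. As $B+\E B\le10\bar V$, it yields
\begin{equation}\label{eq:increments}
\norm[\big]{(D_u-D_v)/\bar V}_{\psi_2}\lesssim L\min\big(1,\sqrt p\,\norm{u-v}_2\big).
\end{equation}

\smallskip
{\em Step 2: Chaining.}
Since $\abs{D_{-v}}=\abs{D_v}$, we can index the process $\abs{D_v}/(L\bar V)$ by the tensors $v\tp$, and we can use \eqref{eq:increments} with the better of $v$ and $-v$. By \eqref{eq:metric}, the increments of this process have $\psi_2$ norm at most $C\norm{u\tp-v\tp}_2$. Theorem \ref{thm:talagrand} gives
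\begin{equation}\label{eq:chained}
\sup_{v\in S}\abs{D_v}\lesssim L\bar V(\Gamma+U)
\end{equation}
for a random variable $U\ge0$ with $\norm U_{\psi_2}\lesssim1$. Taking a maximum, we may use the same $U$ for both choices of $F$.

\smallskip
{\em Step 3: The normalizer bounds itself.}
Use \eqref{eq:chained} with $F=\psi^2/(2b^{p-2})$. Since $\E\psi(\ip Zv)^2\le\mu^2$, we get $V^2\le N\mu^2+H\bar V$, where $H\coloneqq CLb^{p-2}(\Gamma+U)$. Therefore
\[
V\le\mu\sqrt N+H+\tfrac14\big(V+\E V+\mu\sqrt N\big).
\]
As $V$ is bounded, taking expectations gives $\E V\lesssim\mu\sqrt N+\E H$. Moreover, $\E H\lesssim H$ because $\E U\lesssim\Gamma$. Hence $\bar V\lesssim\mu\sqrt N+H$. Now \eqref{eq:chained} with $F=\varphi_b$ becomes
\begin{equation}\label{eq:sphere}
\sup_{v\in S}\abs[\bigg]{\sum_{i=1}^N\varphi_b(\ip{Z_i}v)-N\,\E\varphi_b(\ip Zv)}
\lesssim L\mu\sqrt N(\Gamma+U)+L^2b^{p-2}(\Gamma^2+U^2).
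\end{equation}

\smallskip
{\em Step 4: Thin shells.}
For $k=0,1,2,\dots$, let
\begin{equation}\label{eq:shells}
T_k\coloneqq\{v\in T:e^{-k-1}<\norm v_2^p\le e^{-k}\},\qquad
S_k\coloneqq\{v/\norm v_2:v\in T_k\}.
\end{equation}
We ignore empty shells. Put $b_k\coloneqq\rho e^{(k+1)/p}$. For $v\in T_k$, replace $\ip Zv^p$ by $\norm v_2^p\,\varphi_{b_k}(\ip Z{v/\norm v_2})$. This truncates $\ip Zv$ at the level $\norm v_2b_k>\rho$, so it changes $\EE(T)$ by at most $2\RR(\rho)$.

Apply \eqref{eq:sphere} to $S_k$ and $b_k$, and call the corresponding quantities $\Gamma_k$ and $U_k$. We have
\[
e^{-k}\Gamma_k\le e\,\gamma(T\tp),\qquad
\Gamma_k\lesssim\sqrt p\,e^{(k+1)/p}\gamma(T),\qquad
e^{-k}b_k^{p-2}=e^{1-2(k+1)/p}\rho^{p-2},
\]
where the middle bound comes from \eqref{eq:cover}. Multiply \eqref{eq:sphere} by $e^{-k}$ and take the maximum over $k$. The supremum over $T$ of the truncated process is then at most a constant times
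\[
L\mu\sqrt N\Big(\gamma(T\tp)+\sum_ke^{-k}U_k\Big)
+L^2\rho^{p-2}\Big(p\,\gamma(T)^2+\sum_ke^{-2(k+1)/p}U_k^2\Big).
\]
The two sums have expectations at most $C$ and $Cp$, so each is absorbed by the term next to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $R_i\coloneqq\sup_{v\in T}\abs{\ip{Z_i}v}$ and $\rho_0\coloneqq2^{1/p}M$. By Markov's inequality, $\max_iR_i\le\rho_0$ with probability at least $1/2$. Restricting to the disjoint events on which exactly one $R_i$ exceeds $\rho_0$, we get
\begin{equation}\label{eq:large}
M^p\ge\sum_{i=1}^N\E\big[R_i^p\one_{\{R_i>\rho_0\}}\big]\,\PP\Big\{\max_{j\ne i}R_j\le\rho_0\Big\}\ge\tfrac12\RR(\rho_0).
\end{equation}
So Proposition \ref{prop:trunc} with $\rho=\rho_0$ proves the theorem with an extra term $M^p$, which we now absorb.

Theorem \ref{thm:talagrand} for the process $\ip Zv/K$ and a union bound over $i$ give
\begin{equation}\label{eq:M}
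M\lesssim K\big(\gamma(T)+\sqrt p+\sqrt{\ln N}\big).
\end{equation}
Thus $M\le C_1\max(L\gamma(T),K\sqrt{\ln N})$ with $C_1\ge1$. Put $C_2=4(1+\ln C_1)$. If the maximum equals $L\gamma(T)$, or if $\ln N\le C_2p\ell$, then $M\lesssim L\gamma(T)$, and so $M^p\lesssim L^2\gamma(T)^2M^{p-2}$. Otherwise, the inequality $(\ln N)^{p/2}\le p^{p/2}N^{1/4}$ shows that
\[
M^p\le C_1^p(K\sqrt p)^pN^{1/4}\le L\mu\,(C_1e^\ell)^pN^{1/4}\le L\mu\sqrt N\lesssim L\mu\sqrt N\,\gamma(T\tp).\qedhere
\]
\end{proof}

\section{The Gaussian Case}

In this section $Z\sim N(0,I_d)$ and $N\ge e^{(1+\delta)p}$. Put $\sigma\coloneqq\sqrt{(2p-1)!!}$. By Stirling's formula, $\sigma\asymp(2p/e)^{p/2}$ and $m\asymp\sqrt p$. We can take $K=\sqrt{8/3}$, and $\mu^2=(2p-3)!!$. Hence
\[
L\asymp\sqrt p,\qquad L\mu\asymp\sigma,\qquad\gamma(T)\le M.
\]

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:gauss}]
The second term in Theorem \ref{thm:main} is at most $Cp^2M^p$, and we have to remove the factor $p^2$. Let $\kappa\coloneqq\delta-\ln(1+\delta)>0$, $\lambda\coloneqq e^{\kappa/8}\in(1,2)$ and $n\coloneqq\ln(2N)$.

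\smallskip
{\em Case 1: $M\le\lambda^2\sqrt{2n}$.}
With $t=n/p\ge1+\delta$, we have
\[
(2n)^{p/2}=(2p/e)^{p/2}\sqrt{2N}\,e^{-p(t-1-\ln t)/2}\lesssim\sigma\sqrt N\,e^{-\kappa p/2}.
\]
Thus $p^2M^p\lesssim p^2e^{-\kappa p/4}\sigma\sqrt N\lesssim_\delta\sigma\sqrt N$, and Theorem \ref{thm:main} suffices.

\smallskip
{\em Case 2: $M>\lambda^2\sqrt{2n}$.}
Apply Proposition \ref{prop:trunc} with $\rho=M/\lambda$. Its second term is at most $Cp^2\lambda^{2-p}M^p\lesssim_\delta M^p$. For the third term, let $J$ be the maximum over $v\in T$ of the number of indices $i$ with $\abs{\ip{Z_i}v}>\rho$. By \eqref{eq:large},
\[
\RR(\rho)\le\RR(\rho_0)+\rho_0^p\,\E J\le2M^p(1+\E J).
\]
If $J\ge k$, then for some $k$ indices and some signs, the standard Gaussian vector $G=k^{-1/2}\sum\pm Z_i$ satisfies $\sup_{v\in T}\ip Gv>\sqrt k\rho$. Since $\gamma(T)\le2\rho$, we have $\sqrt k\rho-\gamma(T)\ge\rho\sqrt{k/\lambda}$ for all $k\ge k_0(\delta)$. For these $k$, Gaussian concentration and $\rho^2\ge2\lambda^2n$ give
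\[
\PP\{J\ge k\}\le(2N)^ke^{-k\rho^2/(2\lambda)}\le e^{-(\lambda-1)kn}.
\]
Hence $\E J\lesssim_\delta1$, as required.
\end{proof}

The lower bound uses Talagrand's minoration for Rademacher processes \cite[Section 6.4]{T}. It states that if $t_0,\dots,t_n\in\R^N$ satisfy $\norm{t_j-t_l}_2\ge A$ for $j\ne l$ and $\norm{t_j}_\infty\le B$, and $\varepsilon=(\varepsilon_i)$ is a vector of independent random signs, then
\begin{equation}\label{eq:minoration}
\E\max_j\ip\varepsilon{t_j}\gtrsim A\min\big(\sqrt{\ln(n+1)},\,A/B\big).
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:gauss}]
Below, $h$ is a standard normal random variable.

\smallskip
{\em Step 1: The largest summand.}
For a unit vector $v\in T$, symmetrization, Khintchine's inequality and the Cauchy--Schwarz inequality give
\[
\EE(T)\ge\EE(\{v\})\gtrsim\sqrt N\,\E\abs{h^p-\E h^p}\gtrsim\sqrt N\,\abs{\E h^p}.
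\]
The last bound is trivial for odd $p$. For even $p$, restrict to $\abs h\le1/2$ and use $\E h^p\ge1$. Consequently,
\begin{equation}\label{eq:desym}
M(T)^p\le\E\sup_{v\in T}\abs[\bigg]{\sum_{i=1}^N\varepsilon_i\ip{Z_i}v^p}
\le2\EE(T)+\sqrt N\,\abs{\E h^p}\lesssim\EE(T).
\end{equation}
The first inequality here is Jensen's, applied conditionally on $(Z_i)$ to all signs except that of the largest summand.

It remains to prove that $\EE(T)\gtrsim_\delta\sigma\sqrt N\gamma(T\tp)$. We first do this for a finite set $S\subset S^{d-1}$. Choose a maximal family $v_1,\dots,v_n\in S$ with $\min_\pm\norm{v_j\pm v_l}_2>1/\sqrt p$ for $j\neq l$. Then $S$ is covered, up to signs, by the caps
\[
Q_j\coloneqq\{v\in S\cup(-S):\norm{v-v_j}_2\le1/\sqrt p\}.
\]
We bound the two terms in \eqref{eq:cover} separately.

\smallskip
{\em Step 2: The number of caps.}
Put $v_0=0$, $b=\sqrt{2p}\ge2$ and $\nu=Ne^{-p}\ge e^{\delta p}$, so that $b^p\sqrt\nu\asymp\sigma\sqrt N$. For $0\le l<j\le n$, let $x=\ip Z{v_j}$ and $y=\ip Z{v_l}$. We can write $y=\alpha x+sh$, where $h$ is independent of $x$, $s\in[0,1]$ and $\abs\alpha\le1-\frac1{2p}$.

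Suppose that $x\in[b-1,b]$, $\abs h\le3/4$ and $\alpha h\le0$. Then $\abs y\le\max(\abs\alpha x,3/4)\le(1-\frac1{2p})x$, and so $\varphi_b(x)-\varphi_b(y)\ge(1-e^{-1/2})x^p$. On $[b-1,b]$, the logarithmic derivative of $t^{2p}e^{-t^2/2}$ is at most $3$. Therefore
\[
\E\big(\varphi_b(x)-\varphi_b(y)\big)^2\gtrsim\int_{b-1}^bt^{2p}e^{-t^2/2}\,dt\ge e^{-3}b^{2p}e^{-p}.
\]
The random variable on the left is bounded by $4b^{2p}$. By Chernoff's lower tail bound, the vectors $t_j\coloneqq(\varphi_b(\ip{Z_i}{v_j}))_{i\le N}$ satisfy
\begin{equation}\label{eq:separated}
\PP\big\{\norm{t_j-t_l}_2^2<c_1b^{2p}\nu\big\}\le e^{-c_1\nu},\qquad0\le l<j\le n.
\end{equation}
We claim that
\begin{equation}\label{eq:entropy}
\EE(S)\gtrsim_\delta b^p\sqrt{\nu\ln(n+1)}\asymp\sigma\sqrt{N\ln(n+1)}.
\end{equation}

If $\ln n\le c_1\nu/4$, take a union bound in \eqref{eq:separated} over the at most $n^2$ pairs. With probability at least $1-e^{-c_1/2}$, the bound \eqref{eq:minoration} applies with $A=b^p\sqrt{c_1\nu}$ and $B=b^p$, and $A/B\gtrsim\sqrt{\ln(n+1)}$. Since $\varphi_b(x)$ is a $1$-Lipschitz function of $x^p$, the contraction principle and \eqref{eq:desym} give \eqref{eq:entropy}.

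If $\ln n>c_1\nu/4$, then \eqref{eq:desym} and Sudakov's inequality give
\[
\EE(S)\gtrsim\gamma(S)^p\ge\Big(\frac{c\ln n}p\Big)^{p/2}
\ge\frac{c\ln n}p\Big(\frac{c_2e^{\delta p}}p\Big)^{(p-2)/2}\gtrsim_\delta(2p)^{p/2}\ln n.
\]
The last step holds because $e^{\delta p(p-2)/2}$ grows faster than $(Cp)^p$. As $n\ge2$ and $\ln n\gtrsim\nu$, we again obtain \eqref{eq:entropy}.

\smallskip
{\em Step 3: The width of a cap.}
Fix $j$. As in the lower bounds of \cite{KL,ACS}, we condition on the marginals $g_i\coloneqq\ip{Z_i}{v_j}$. Let
\[
a\coloneqq(g_i^{p-1})_{i\le N},\qquad\theta\coloneqq a/\norm a_2,\qquad
Y\coloneqq\sum_{i=1}^N\theta_i(Z_i-g_iv_j).
\]
Then $Y$ is standard Gaussian in $v_j^\perp$ and independent of $(g_i)$. Write $v\in Q_j$ as $v=\alpha v_j+w$ with $w\perp v_j$. Here $1-\frac1{2p}\le\alpha\le1$, so $\alpha^{p-1}\ge1/2$.

Given $(g_i)$ and $Y$, the variable $\ip{Z_i}v$ is normal with mean $\alpha g_i+\theta_i\ip Yw$ and variance $s_i^2=(1-\theta_i^2)\norm w_2^2$. So the conditional expectation of our process at $v$ equals $P_v(\ip Yw)$, where
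\[
P_v(y)\coloneqq\sum_{i=1}^N\E_h(\alpha g_i+s_ih+\theta_iy)^p-N\,\E h^p.
\]
For odd $k$, the coefficient of $y^k$ in $P_v$ is a nonnegative combination of the terms $\theta_i^kg_i^{p-k-l}$ with $l$ even. Each such term is a positive multiple of an even power of $g_i$. Keeping only $k=1$ and $l=0$, we find
\[
\abs{P_v(y)-P_v(-y)}\ge2p\,\alpha^{p-1}\norm a_2\abs y\ge p\norm a_2\abs y.
\]
By Jensen's inequality and the symmetry of $Y$,
\[
2\EE(S)\ge\E\sup_{v\in Q_j}\abs[\big]{P_v(\ip Yw)-P_v(-\ip Yw)}
\ge p\,\E\norm a_2\cdot\E\sup_{v\in Q_j}\abs{\ip Yw}.
\]
Since $\norm{t_j}_2\le b\norm a_2$, the bound \eqref{eq:separated} with $l=0$ gives $\E\norm a_2\gtrsim\sigma\sqrt{N/p}$. Also, $v-v_j$ differs from $w$ by a multiple of $v_j$ of length at most $\frac1{2p}$. Hence
\begin{equation}\label{eq:local}
\sigma\sqrt{Np}\;\gamma(Q_j-v_j)\lesssim\EE(S)+\sigma\sqrt N.
\end{equation}
Together, \eqref{eq:cover}, \eqref{eq:entropy} and \eqref{eq:local} show that $\EE(S)\gtrsim_\delta\sigma\sqrt N\gamma(S\tp)$.

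\smallskip
{\em Step 4: General sets.}
Take the shells \eqref{eq:shells}, and note that $S_0$ is nonempty. Let $G_k\coloneqq\sup_{u\in S_k}\abs{\ip g{u\tp}}$, where $g$ is standard Gaussian in $\R^{d^p}$. By Gaussian concentration, $\E\abs{G_k-\E G_k}\lesssim1$. Thus
\[
\gamma(T\tp)\le\E\max_ke^{-k}G_k\le\max_ke^{-k}\gamma(S_k\tp)+C\sum_ke^{-k}\lesssim\max_ke^{-k}\gamma(S_k\tp).
\]
On the other hand, $\EE(T)\ge e^{-k-1}\EE(S_k)\gtrsim_\delta\sigma\sqrt N\,e^{-k}\gamma(S_k\tp)$ for every $k$. The lower bound follows.
\end{proof}

\section{Remarks}\label{s:remarks}

{\em Comparison with \eqref{eq:old}.}
Let $\rad(T)=1$. The map $v\mapsto v\tp$ is $p$-Lipschitz on the unit ball, so $\gamma(T\tp)\lesssim p\,\gamma(T)$. By \eqref{eq:M} and Young's inequality,
\[
\gamma(T)^2M^{p-2}\lesssim_{K,p}\gamma(T)^p+(\ln N)^{p/2}\lesssim_p\gamma(T)^p+\sqrt N.
\]
Thus Theorem \ref{thm:main} contains \eqref{eq:old}. It is stronger even for fixed $p$ and $K$. For example, the set $T=\{e_1\}\cup d^{-1/(2p)}S^{d-1}$ has $\gamma(T\tp)\lesssim_p1$, while $\gamma(T)\rad(T)^{p-1}\asymp d^{(p-1)/(2p)}$.

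\smallskip
{\em The leading coefficient is optimal.}
Let $d=1$ and $T=\{1\}$. Choose $a\ge2$ and $t$ with
\[
\max(p,2\ln a)\le t\le\min\big(a^2,(2p-2)\ln a\big).
\]
Let $Z$ be symmetric, with $\abs Z=a$ with probability $e^{-t}$, and otherwise $\abs Z$ equal to the constant in $[0,1]$ that makes $\E Z^2=1$. We can take $K=2a/\sqrt t$. Moreover, $\mu\asymp a^{p-1}e^{-t/2}$ and $m\ge ae^{-t/p}$, so $\ell\lesssim t/p$ and $L\lesssim a$. By the central limit theorem,
\[
\lim_{N\to\infty}\EE(T)/\sqrt N\asymp\operatorname{Var}(Z^p)^{1/2}\gtrsim a^pe^{-t/2}\gtrsim L\mu,
\]
while the second term in Theorem \ref{thm:main} stays bounded in $N$.

For fixed $p$ and any $Z$, split $\E\ip Zv^{2p-2}$ at the level $\abs{\ip Zv}=C(p)K\sqrt{\ln K}$. Isotropy below this level and the subgaussian tail above it give $\mu\lesssim_p(K\sqrt{\ln K})^{p-2}$. Hence $L\mu\lesssim_p(K\sqrt{\ln K})^{p-1}$, and the example with $t=2\ln a$ attains this order. For $p=2$, it is the dependence found in \cite{JLPY}. We do not claim that the power of $p$ in the second term of Theorem \ref{thm:main} is optimal.

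\smallskip
{\em The threshold $e^p$ is optimal.}
Let $Z$ be Gaussian, $T=\{e_1\}$, $\delta<1/2$ and $N\le e^{(1-\delta)p}$. Put $s=2(1-\delta)$. By symmetrization and Stirling's formula, for independent standard normal $g_i$,
\[
\EE(T)\le2\,\E\Big(\sum_ig_i^{2p}\Big)^{1/2}\le2\big(N\,\E\abs{g_1}^{ps}\big)^{1/s}
\lesssim N^{1/s}(ps/e)^{p/2}\lesssim e^{-\delta^2p/4}\,\sigma\sqrt N.
\]
So the formula of Theorem \ref{thm:gauss} fails by an exponential factor. Theorem \ref{thm:main} remains valid in this range, but we do not determine the exact order there. Related transitions for the $\ell^p$ norm of a single Gaussian vector are studied in \cite{PVZ,LT}.

\smallskip
{\em Real exponents and Euclidean sections.}
If $T\subset S^{d-1}$, the proof of Theorem \ref{thm:main} works for $\abs{\ip Zv}^p$ with any real $p\ge2$, with $\sqrt p\,\gamma(T)$ in place of $\gamma(T\tp)$. Indeed, take $\varphi_b(x)=\abs{[x]_b}^p$ and chain \eqref{eq:increments} in the metric $\sqrt p\,\norm{u-v}_2$. For an $N\times d$ standard Gaussian matrix $A$, this version, \eqref{eq:M} and $(\ln N)^{p/2}\le p^{p/2}N^{1/4}$ give
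\[
\E\sup_{v\in S^{d-1}}\abs[\bigg]{\frac{\norm{Av}_p^p}{\E\norm{Av}_p^p}-1}
\le C^p\bigg(\sqrt{\frac dN}+\frac{(d/p)^{p/2}}N\bigg).
\]
So for $\eta\in(0,1)$, with probability at least $0.99$, the matrix $A$ embeds $\ell_2^d$ into $\ell_p^N$ with distortion $1+\eta$ whenever
\[
d\le\min\big(c^p\eta^2N,\;cp(\eta N)^{2/p}\big).
\]
For $\eta\le1/p$ and $2<p<c\ln N$, the bound of Paouris, Valettas and Zinn \cite[Theorem 1.2]{PVZ} has the smaller factors $(Cp)^{-p}$ and $1/p$ in place of $c^p$ and $p$, though it comes with an exponential probability estimate.

\begin{appendices}

\section{Proof of Lemma \ref{lem:self}}\label{a:self}

Fix $\lambda\in\R$ and put $z=\lambda W$, so that $\abs z\le\abs\lambda a\zeta\le\lambda^2a^2+\zeta^2/4$. We use the numeric inequalities $e^z\le1+z+\frac12z^2e^{\abs z}$, $\max(1+z,0)\le1+z+z^2/4$ and $\zeta^2\le e^{3\zeta^2/4}$. They give
\[
e^{z-\lambda^2a^2}\le\max(1+z,0)+\tfrac12z^2e^{\zeta^2/4}\le1+z+\lambda^2a^2e^{\zeta^2}.
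\]
Hence $\E e^{\lambda W-\lambda^2a^2}\le e^{\lambda\E W+\lambda^2s^2}$. By independence, $D\coloneqq\sum_i(W_i-\E W)$ satisfies
\[
\E\exp\big(\lambda D-\lambda^2B^2/2\big)\le1\qquad\text{for all }\lambda\in\R.
\]
The rest is the argument of \cite{dKL}. Put $y=\E B$ and average over $\lambda\sim N(0,y^{-2})$ to get
\[
\E\,\frac y{\sqrt{B^2+y^2}}\exp\Big(\frac{D^2}{2(B^2+y^2)}\Big)\le1.
\]
By the Cauchy--Schwarz inequality,
\[
\E\exp\Big(\frac{D^2}{4(B^2+y^2)}\Big)\le\Big(\E\frac{\sqrt{B^2+y^2}}y\Big)^{1/2}\le\sqrt2.
\]
Since $B^2+y^2\le(B+\E B)^2$, the lemma follows. \qed

\section{Proof of Lemma \ref{lem:weighted}}\label{a:weighted}

Put $q=2p-2$ and $\tau=6L$, so that $\mu^2=m^q$. Let $R$ be the length of the projection of $Z$ onto the span of $u$ and $v$. Then $r\le R$ and $\abs{x-y}\le R\norm{u-v}_2$. Since $L\ge K\sqrt p$, it follows that $\zeta\le R/(2K)$. Also, $\E e^{R^2/(2K^2)}\le2$ by the Cauchy--Schwarz inequality. Therefore
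\begin{align*}
\E\,r^qe^{\zeta^2}\one_{\{R>\tau\}}
&\le2e^{-\tau^2/(8K^2)}\sup_{t>0}t^qe^{-t^2/(8K^2)}\\
&\le2e^{-4p\ell}(2K\sqrt p)^q\le2m^q,
\end{align*}
where the last step uses $2K\sqrt p\le me^{2\ell}$. It remains to show that the event $\{R\le\tau\}$ contributes at most $8m^q$.

\smallskip
{\em Case 1: $\Delta=1$.} On this event $\zeta\le1/2$, and $\E r^q\le2m^q$, which is enough.

\smallskip
{\em Case 2: $\Delta<1$.} Now $u$ and $v$ are both unit vectors. Write $u=\alpha w_1+\beta w_2$ and $v=\alpha w_1-\beta w_2$, where $w_1,w_2$ are orthonormal, $\beta=\norm{u-v}_2/2<1/(2\sqrt p)$ and $\alpha=\sqrt{1-\beta^2}$. With $\xi=\ip Z{w_2}$, we have
\[
r=\alpha\abs{\ip Z{w_1}}+\beta\abs\xi,\qquad\zeta\le\frac{\sqrt p\,\abs\xi}{4\tau}.
\]
We test the definition of $m$ on two tilted directions. For $\theta\in[0,1]$,
\[
r+\theta\abs\xi=\max_\pm\abs[\big]{\ip Z{\alpha w_1\pm(\beta+\theta)w_2}}.
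\]
Both directions have squared length
\[
1+2\beta\theta+\theta^2\le1+2\beta^2+\tfrac32\theta^2\le(1+2\beta^2)(1+\theta^2)^{3/2}.
\]
As $(1+2\beta^2)^{q/2}\le\sqrt e$, we obtain $\E(r+\theta\abs\xi)^q\le4m^q(1+\theta^2)^{3q/4}$. If $R\le\tau$ and $\abs\xi\ge\theta\tau$, then $r+\theta\abs\xi\ge(1+\theta^2)r$. Hence
\[
\E\,r^q\one_{\{R\le\tau,\ \abs\xi\ge\theta\tau\}}\le4m^q(1+\theta^2)^{-q/4}\le4m^qe^{-p\theta^2/8}.
\]
For $\theta>1$ the event is empty, so the final bound holds for all $\theta\ge0$. Taking $\theta=4z/\sqrt p$, we get $\E\,r^q\one_{\{R\le\tau,\ \zeta\ge z\}}\le4m^qe^{-2z^2}$ for all $z\ge0$. Integration gives
\[
\E\,r^qe^{\zeta^2}\one_{\{R\le\tau\}}\le4m^q\Big(1+\int_0^\infty2ze^{-z^2}\,dz\Big)=8m^q,
\]
as required. \qed

\section{Proof of the Estimate \eqref{eq:ellipsoid}}\label{a:ellipsoid}

Replacing $T$ by the solid ellipsoid does not change $\gamma(T\tp)$. We may thus assume that $\Sigma$ is diagonal and invertible, $\lambda_1=1$ and $T=\{v:v^\tran\Sigma^{-1}v\le1\}$. The case $d=1$ is trivial, so let $d\ge2$. For $j\ge2$, put $a_j\coloneqq(1/\lambda_j-1+1/p)^{-1/2}$, so that $\sqrt p\ge a_2\ge a_3\ge\cdots$. Then
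\[
r_p(\Sigma)=1+\sum_{j\ge2}\ln\Big(1+\frac{p-1}p\,a_j^2\Big)\asymp1+\sum_{j\ge2}\ln(1+a_j^2),
\]
and every unit vector $u$ satisfies
\begin{equation}\label{eq:identity}
\sum_{j\ge2}\frac{u_j^2}{a_j^2}=u^\tran\Sigma^{-1}u-1+\frac1p\sum_{j\ge2}u_j^2.
\end{equation}

\smallskip
{\em Upper bound.} Let $S_k$ be as in \eqref{eq:shells}, and let $u\in S_k$ have $u_1\ge0$. By \eqref{eq:identity}, and since $p(e^{x/p}-1)$ decreases in $p$ for $x>0$,
\[
p\sum_{j\ge2}u_j^2/a_j^2\le p\big(e^{2(k+1)/p}-1\big)+1\le2e^{k+1}.
\]
Also, $(1-u_1)^2\le\sum_{j\ge2}u_j^2\le a_2^2\sum_{j\ge2}u_j^2/a_j^2$. Set $a_1\coloneqq a_2$. Then $\sqrt p\,(u-e_1)$ lies in the ellipsoid $D$ with semiaxes $b_j\coloneqq2e^{(k+1)/2}a_j$, $1\le j\le d$.

Let $J=\{j:b_j\ge1\}$. By the volume argument, the projection of $D$ onto $\R^J$ is covered by at most $\prod_{j\in J}3b_j$ unit balls. This splits $D$ into as many pieces, each of which has, after a translation, Gaussian complexity at most $\sqrt{\abs J}+(\sum_{j\notin J}b_j^2)^{1/2}$. By \eqref{eq:cover},
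\[
\gamma(S_k\tp)^2\lesssim1+\sum_{j\ge1}\ln(1+b_j^2)\lesssim e^kr_p(\Sigma).
\]
Hence $\gamma(T\tp)\le\sum_ke^{-k}\gamma(S_k\tp)\lesssim\sqrt{r_p(\Sigma)}$.

\smallskip
{\em Lower bound.} Now let $D\subset\R^{d-1}$ be the ellipsoid with semiaxes $a_j/2$, $j\ge2$. For $w\in D$ we have $\norm w_2^2\le p/4$, and we define the unit vector
\[
u(w)\coloneqq\Big(\sqrt{1-\norm w_2^2/p},\ w/\sqrt p\Big).
\]
By \eqref{eq:identity}, $(1+\frac1{4p})^{-1/2}u(w)\in T$, so $\gamma(T\tp)\gtrsim\gamma(u(D)\tp)$. Any two vectors of $u(D)$ have a positive inner product, so \eqref{eq:metric} gives
\[
\norm{u(w)\tp-u(w')\tp}_2\gtrsim\min(1,\norm{w-w'}_2).
\]
Let $J=\{j\ge2:a_j\ge1\}$ and $J'=\{j\ge2:a_j<1\}$. By the volume argument, $D\cap\R^J$ contains a $\frac14$-separated set with at least $\prod_{j\in J}2a_j$ points. Sudakov's inequality yields $\gamma(T\tp)^2\gtrsim\sum_{j\in J}\ln(2a_j)$. The section $D\cap\R^{J'}$ has diameter at most $1$, so the Sudakov--Fernique inequality yields $\gamma(T\tp)^2\gtrsim\sum_{j\in J'}a_j^2$. Finally, $\gamma(T\tp)^2\gtrsim1$. Adding the three bounds gives $\gamma(T\tp)^2\gtrsim r_p(\Sigma)$. \qed

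\end{appendices}

\end{document}
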